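# Necessary and Sufficient Conditions for Decomposing Differential Games with Separate Subsystems or Generic Exit Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-sum differential game whose target is a finite union decomposes if its value is the lower envelope of the values for the individual targets. Festa and Vinter gave a condition under which the lower envelope of locally Lipschitz viscosity solutions is again a solution, and proved it necessary for $C^1$ solutions. We give two weaker conditions, which apply to upper semicontinuous functions and are always necessary for the envelope to be a subsolution.

The first is also sufficient when each subsolution depends only on its own block of state variables and, in a locally Lipschitz way, on shared variables. Here the maximizer's control must enter neither the dynamics of the shared variables nor the running cost. The second is sufficient for every continuous Hamiltonian, for almost every choice of constant exit costs.

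We apply the first criterion to time-optimal pursuit in relative coordinates, with open capture sets and an evader control that enters affinely and ranges over a compact convex subset of $\mathbb R^d$. With identical pursuers, such a game decomposes for every number of pursuers if and only if it does so for $d+1$. This number is optimal.

## 1 Introduction

Consider a game with dynamics and payoff
$$
\dot x=f(x,a,b),\qquad \int_0^\tau e^{-\rho s}\,l(x(s),a(s),b(s))\,ds .
$$
The controls take values in compact sets $A$ and $B$. The functions $f$ and $l$ are continuous, $\rho\ge0$, and $\tau$ is the time of first entry into a target $\mathcal T$. The $a$-player maximizes, using non-anticipative strategies in the sense of Elliott and Kalton [9], and the $b$-player minimizes. Under standard hypotheses [1], the value $u$ is the unique continuous viscosity solution of $F(x,u,Du)=0$ outside $\mathcal T$ that vanishes on $\mathcal T$, where
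$$
F(x,u,p)=\rho u+\max_{b\in B}\min_{a\in A}\{-p\cdot f(x,a,b)-l(x,a,b)\}. \tag{1}
$$

Let $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_m$, and let $u_j$ be the value for the target $\mathcal T_j$. The game *decomposes* if $u$ equals
$$
\bar u:=\min\{u_1,\dots,u_m\}.
$$
When the values are characterized as above, this happens exactly when $\bar u$ is a viscosity solution. A minimum of supersolutions is always a supersolution, so the question is whether $\bar u$ is a subsolution.

For Hamiltonians convex in $p$ the affirmative answer is classical; see [1], [2]. Festa and Vinter [10, Prop. 2.2] treated nonconvex Hamiltonians. Their condition (E) requires $F\le0$ on convex combinations of limiting supergradients of the minimizing $u_j$. They proved it sufficient when the $u_j$ are Lipschitz near the points where the minimum is tied, and necessary when they are $C^1$ there.

Max rules for non-Lipschitz functions are available [14], [15]. They are upper estimates involving gradients at different points, and so lead to sufficient conditions. In reachability analysis, Chen et al. [6] decompose systems into self-contained subsystems, where shared controls can destroy exactness. Hirsch, Sharpless and Herbert [13] decompose two-player tasks into successive stages, which is a different operation.

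The aim of this paper is to obtain criteria that are both necessary and sufficient for nonsmooth functions. Condition (E) is not such a criterion: Section 3.3 gives a game in which the envelope is a solution, and (E) fails, for every choice of exit costs. We introduce conditions (E′) and (J), and prove the following for real-valued upper semicontinuous $u_j$.

- Both conditions are necessary for $\bar u$ to be a subsolution.
- (E′) is sufficient if $F$ has the form (1) and each $u_j$ is a subsolution depending only on its own block $z_j$ of the state and, locally Lipschitz continuously, on a shared block $e$. The control $a$ must appear neither in $\dot e$ nor in $l$. Both controls may act on all the blocks $z_j$.
- For any continuous $F$ and almost every $c\in\mathbb R^m$, condition (J) for the functions $u_j+c_j$ is sufficient for their envelope to be a subsolution. When $\rho=0$, the constant $c_j$ is an exit cost at $\mathcal T_j$.

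For locally Lipschitz functions we also show that (E) itself is necessary after a Baire-generic translation of the graphs. For a fixed family with no structure, neither new condition need be sufficient, as Proposition 2.3 shows.

Section 3 applies the criteria to pursuit games. For the class treated in Section 3.1 we characterize the identity $u=\bar u$ itself, without assuming that the values are continuous or finite, or that the equation has a unique solution.

## 2 Criteria for the Lower Envelope to be a Viscosity Subsolution

Let $F:\mathbb R^n\times\mathbb R\times\mathbb R^n\to\mathbb R$ be continuous, and consider
$$
F(x,u(x),Du(x))=0. \tag{2}
$$
Put $\hat F(x,t,p,\sigma)=\sigma F(x,t,p/\sigma)$ for $\sigma>0$. If $F$ is given by (1), this extends continuously to $\sigma=0$:
$$
\hat F(x,t,p,\sigma)=\sigma\rho t+\max_b\min_a\{-p\cdot f-\sigma l\}.
$$
For other $F$ we set $\hat F(x,t,p,0)=0$.

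Take closed sets $\mathcal T_j$, possibly empty, and upper semicontinuous functions $u_j:\mathbb R^n\setminus\mathcal T_j\to\mathbb R$. On $\Omega=\mathbb R^n\setminus\bigcup_j\mathcal T_j$, write $\bar u=\min_ju_j$ and $I(x)=\{j\mid u_j(x)=\bar u(x)\}$.

We write $D^+u$ for the Fréchet superdifferential. An upper semicontinuous $u$ is a *subsolution* of (2) if $F(x,u(x),p)\le0$ for all $x$ and all $p\in D^+u(x)$. For continuous $u$, the set $\partial^Lu(x)$ consists of the limits of vectors $p_i\in D^+u(x_i)$ with $x_i\to x$.

**Definition 2.1.** (i) For real $t\le u(x)$, let $N_u(x,t)$ be the cone of pairs $(p,\sigma)\in\mathbb R^n\times[0,\infty)$ such that
$$
\sigma(t'-t)\le p\cdot(x'-x)+o(|x'-x|+|t'-t|)
$$
as $(x',t')\to(x,t)$ with $t'\le u(x')$.

(ii) A vector $p$ is a *joint supergradient* of $u_1,\dots,u_m$ at $x$ if there are convex weights $\lambda_j$ such that, with $t=\bar u(x)$,
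$$
\sum_j\lambda_j(t_j-t)\le p\cdot(x'-x)+o\Big(|x'-x|+\sum_j|t_j-t|\Big) \tag{3}
$$
as $x'\to x$ and $t_j\to t$ with $t_j\le u_j(x')$ for all $j$.

In (i), $(-p,\sigma)$ is a Fréchet normal to the hypograph of $u$. In particular, $p\in D^+u(x)$ if and only if $(p,1)\in N_u(x,u(x))$ [16, Thm. 8.9]. We shall use two standard facts.

**(N1)** To verify that $u$ is a subsolution, it suffices to test $p=D\varphi(x^0)$ at strict local maxima $x^0$ of $u-\varphi$, where $\varphi$ is an affine function plus $C|x-x^0|^2$ with $C>0$ [16, Cor. 8.47].

**(N2)** A subsolution satisfies $\hat F(x,t,p,\sigma)\le0$ for every $(p,\sigma)\in N_u(x,t)$.

For $\sigma>0$ we must have $t=u(x)$, so (N2) is the definition. If $\sigma=0$, then also $(p,0)\in N_u(x,u(x))$. By [16, Thm. 8.9], $p=\lim\varepsilon_ip_i$ with $\varepsilon_i\downarrow0$, $p_i\in D^+u(x_i)$ and $(x_i,u(x_i))\to(x,u(x))$. For $F$ of the form (1), we pass to the limit in $\hat F(x_i,u(x_i),\varepsilon_ip_i,\varepsilon_i)\le0$. For other $F$ there is nothing to prove.

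Our main result compares three conditions. The first is that of [10], and is used only for locally Lipschitz functions.

- **(E):** $F(x,\bar u(x),\sum_{j\in I(x)}\lambda_jp_j)\le0$ for all $x\in\Omega$, all convex weights on $I(x)$ and all $p_j\in\partial^Lu_j(x)$.
- **(E′):** $\hat F(x,t,\sum_jp_j,\sum_j\sigma_j)\le0$ for all $x\in\Omega$, all $t\le\bar u(x)$ and all $(p_j,\sigma_j)\in N_{u_j}(x,t)$, $j=1,\dots,m$.
- **(J):** $F(x,\bar u(x),p)\le0$ for all $x\in\Omega$ and all joint supergradients $p$ at $x$.

**Proposition 2.2.**

**(a):** *If $\bar u$ is a subsolution of (2) on $\Omega$, then (E′) and (J) hold.*

**(b):** *Let $F$ have the form (1), and let each $u_j$ be a subsolution. Suppose that the state splits as $x=(e,z_1,\dots,z_m)$, where $e$ may be absent, and that:*

- *(S1) $u_j$ depends only on $(e,z_j)$, and near each point it is Lipschitz in $e$, uniformly in $z_j$;*
- *(S2) neither $l$ nor the $e$-component of $f$ depends on $a$.*

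*Then $\bar u$ is a subsolution on $\Omega$ if and only if (E′) holds. It is enough that (E′) hold for all $t$ outside a Lebesgue null set.*

**(c):** *There is a Lebesgue null set $Z\subset\mathbb R^m$, independent of $F$, such that for $c\notin Z$ the function $\bar u^c:=\min_j(u_j+c_j)$ is a subsolution on $\Omega$ if and only if the family $\{u_j+c_j\}$ satisfies (J).*

**(d):** *Let the $u_j$ be locally Lipschitz. For $(\xi,c)\in(\mathbb R^n)^m\times\mathbb R^m$, consider the family $\{u_j(\cdot-\xi_j)+c_j\}$ on its common domain.*

- *(i) For almost every $(\xi,c)$, its envelope is a subsolution if and only if the family satisfies (E′).*
- *(ii) For a residual set of $(\xi,c)$, if its envelope is a subsolution then the family satisfies (E).*

**Comments.**

(i): For locally Lipschitz $u_j$ the new conditions take simple forms. In that case $\sigma_j=0$ forces $p_j=0$. So (E′) is (E) with $p_j\in D^+u_j(x)$, required only for indices of positive weight. The joint supergradients are the elements of the sets
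$$
D^+\Big(\sum_{j\in I(x)}\lambda_ju_j\Big)(x), \tag{4}
$$
where $\lambda$ ranges over the convex weights on $I(x)$. Indeed, (3) forces $\lambda_j=0$ outside $I(x)$, and we may take $t_j=u_j(x')$ on $I(x)$ and $t_j=t$ elsewhere. The reverse inclusion is immediate. The sum rule [16, Cor. 10.9] then gives (E) ⇒ (J) ⇒ (E′).

(ii): Both implications concerning (E) in [10] are recovered. For $C^1$ or semiconcave functions we have $\partial^Lu_j=D^+u_j$, so necessity follows from (a).

For sufficiency, suppose that the $u_j$ are Lipschitz near $x^0$ and that (E) holds at $x^0$. Fix $\varepsilon>0$. The maps $\partial^Lu_j$ are locally bounded and have closed graph. By the sum rule, $\{u_j+c_j\}$ therefore satisfies (J) for $F-\varepsilon$ on a fixed ball about $x^0$, for all small $c$. Apply (c), let $c\to0$ outside $Z$, and then let $\varepsilon\to0$. This gives the subsolution inequality at $x^0$.

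(iii): Part (b) concerns a situation in which decomposition reduces the dimension of the computation. It involves no genericity, and no regularity in $z_j$ beyond semicontinuity. The block $e$ may contain time and states steered by the $b$-player alone.

(iv): Testing at almost every level, as in (b), resembles testing at almost every time in measurable viability theory [12]. Parts (c) and (d)(i) use an idea going back to Clarke [7], that multipliers exist for almost every perturbation of inequality constraints. Part (d)(ii) uses Fort's category argument [11].

**Proof of Prop. 2.2.**

**(a):** Taking all $t_j$ equal in (3) shows that every joint supergradient lies in $D^+\bar u(x)$. This gives (J). Adding the inequalities that define the cones $N_{u_j}(x,t)$ shows that $(\sum p_j,\sum\sigma_j)\in N_{\bar u}(x,t)$. So (E′) follows from (N2).

**(b):** Assume that (E′) holds for almost every $t$, but that $\bar u$ is not a subsolution. By (N1) there are $x^0=(e^0,z^0)$ and $p^0=(\pi^0,q^0)$ such that, with $t^0=\bar u(x^0)$,
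$$
3\varepsilon:=F(x^0,t^0,p^0)>0,
$$
and $\bar u-\varphi$ has a strict local maximum at $x^0$, where
$$
\varphi(x)=t^0+p^0\cdot(x-x^0)+C|x-x^0|^2=t^0+\varphi_0(e)+\sum_j\varphi_j(z_j).
$$
Here $\varphi_0(e^0)=\varphi_j(z_j^0)=0$. Let $L>0$ be a Lipschitz constant for (S1) near $x^0$.

*Step 1: a lower bound for $\hat F$.* Write $f=(f_0(x,b),f_1(x,a,b))$ according to the splitting $(e,z)$. Let $b^0$ attain the maximum in $F(x^0,t^0,p^0)$. Define
$$
h(x,q)=\min_a\{-q\cdot f_1(x,a,b^0)\},\qquad \kappa=h(x^0,q^0)-\varepsilon,
$$
$$
v=f_0(x^0,b^0),\qquad w=\rho t^0-l(x^0,b^0)-\varepsilon .
$$
By (S2),
$$
\kappa-\pi^0\cdot v+w=\varepsilon. \tag{5}
$$
Let $Q=Q_0\times\dots\times Q_m\subset\Omega$ be the product of the closed balls of radius $\delta$ about $e^0,z_1^0,\dots,z_m^0$. For small $\delta$ the following hold for all $x\in Q$. First, $\bar u(x)<\varphi(x)$ unless $x=x^0$. Second, $h(x,D_z\varphi(x))\ge\kappa$. Third,
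$$
\hat F(x,t,(\pi,q),\sigma)\ge-\pi\cdot v+\sigma w+h(x,q) \tag{6}
$$
for all $q$, whenever $|t-t^0|\le\delta$ and $|\pi|\le L\sigma$. To obtain (6), take $b=b^0$. The error made by freezing $\rho t$, $l$ and $f_0$ at $(x^0,t^0)$ is at most $\varepsilon\sigma$.

*Step 2: marginal functions.* Put $y^0=(e^0,t^0)$. There are $\eta>0$ and an open ball $W$ about $y^0$, of radius less than $\delta$, with this property: if $(e,t)\in W$, $z_j\in Q_j$, $u_j(e,z_j)\ge t$ and $\varphi_j(z_j)<\eta$, then $z_j$ is interior to $Q_j$.

Otherwise, upper semicontinuity would give $z_j\in\partial Q_j$ with $u_j(e^0,z_j)\ge t^0$ and $\varphi_j(z_j)\le0$. Replacing $z_j^0$ by $z_j$ in $x^0$ would give a point $x\ne x^0$ of $Q$ with $\bar u(x)\ge t^0\ge\varphi(x)$, which is impossible.

On $W$ define
$$
\psi_j(e,t)=\min\big(\{\eta\}\cup\{\varphi_j(z_j)\mid z_j\in Q_j,\ u_j(e,z_j)\ge t\}\big).
$$
This function is finite and lower semicontinuous, and $\psi_j(y^0)\le0$. By (S1),
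$$
\psi_j(e',t')\le\psi_j(e,t)\quad\text{if } t'\le t-L|e'-e|. \tag{7}
$$
After a linear change of coordinates, $\psi_j$ is thus monotone in each variable. Such a function is Fréchet differentiable almost everywhere [5].

Let $(-\pi_j,\sigma_j)$ be a Fréchet subgradient of $\psi_j$ at $(e,t)$. By (7), $\sigma_j\ge0$ and $|\pi_j|\le L\sigma_j$. If $\psi_j(e,t)=\eta$, the point is a maximum of $\psi_j$ and the subgradient is zero.

Otherwise the minimum is attained at an interior point $z_j$ of $Q_j$. For $(e',z_j',t')$ near $(e,z_j,t)$ with $t'\le u_j(e',z_j')$, we have
$$
\varphi_j(z_j')\ge\psi_j(e',t')\ge\varphi_j(z_j)-\pi_j\cdot(e'-e)+\sigma_j(t'-t)-o(|e'-e|+|t'-t|).
$$
Let $q_j$ have $D\varphi_j(z_j)$ in block $j$ and zero in the other $z$-blocks. We have shown that
$$
((\pi_j,q_j),\sigma_j)\in N_{u_j}(x,t) \tag{8}
$$
for every $x\in Q$ with components $e$ and $z_j$.

*Step 3: each $\psi_j$ is one-sidedly Lipschitz in the direction $\nu=(v,w)$.* The vectors $q_j$ are bounded, so $h(x,q_j)\ge-M$ for some constant $M>0$. Since $u_j$ is a subsolution, (N2), (6) and (8) give $-\pi_j\cdot v+\sigma_jw\le M$. Thus $\zeta\cdot\nu\le M$ for every Fréchet subgradient $\zeta$ of $\psi_j$ at every point of $W$. For a lower semicontinuous function on an open convex set, this implies [8] that
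$$
r\mapsto\psi_j(y+r\nu)-Mr\quad\text{is nonincreasing while }y+r\nu\in W. \tag{9}
$$

*Step 4: the sum $\Psi=\sum_j\psi_j$.* Call $(e,t)\in W$ *regular* if every $\psi_j$ is differentiable there and (E′) holds at level $t$. Almost every point is regular.

Take a regular point at which all $\psi_j<\eta$, and assemble minimizers into $x=(e,z_1,\dots,z_m)$. Then $t\le\bar u(x)$, and (8) holds at this $x$ for all $j$. Moreover $\sum q_j=D_z\varphi(x)$ and $|\sum\pi_j|\le L\sum\sigma_j$. Hence (E′) and (6) give
$$
D\Psi(e,t)\cdot\nu\le-\kappa. \tag{10}
$$

Fix $r>0$ so small that $Mr<\eta$, $y^0+[0,r]\nu\subset W$ and $Cr|v|^2<\varepsilon$. By Fubini's theorem there are points $y^i\to y^0$ in the open cone $\{t<t^0-L|e-e^0|\}$ such that $y^i+r'\nu$ is regular for almost every $r'\in[0,r]$.

By (7), $\psi_j(y^i)\le0$. By (9), $\psi_j<\eta$ along the whole segment. The function $r'\mapsto\Psi(y^i+r'\nu)$ is a linear function plus a nonincreasing one, so its increment is at most the integral of its derivative. Thus (10) gives $\Psi(y^i+r\nu)\le-\kappa r$. By lower semicontinuity,
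$$
\Psi(y^0+r\nu)\le-\kappa r .
$$

By (9), each $\psi_j(y^0+r\nu)$ is less than $\eta$. Assembling minimizers at this point gives $x\in Q$ with
$$
t^0+rw\le\bar u(x)\le\varphi(x)\le t^0+r\,\pi^0\cdot v+Cr^2|v|^2-\kappa r .
$$
By (5), this says that $\varepsilon\le Cr|v|^2$, contrary to the choice of $r$. This proves sufficiency, and necessity is part (a).

**(c):** For each closed ball $Q\subset\Omega$ with rational centre and radius, and each quadratic polynomial $\varphi$ with rational coefficients, set
$$
V(c)=\max_Q\,(\bar u^c-\varphi).
$$
These countably many functions are Lipschitz. By Rademacher's theorem they are all differentiable outside a null set $Z$.

Fix $c\notin Z$ and assume (J) for $\{u_j+c_j\}$. The function $V$ is nondecreasing in each $c_j$, and adding the same constant to all $c_j$ adds it to $V$. So $\lambda=DV(c)$ is a vector of convex weights.

Suppose that the maximum is attained at an interior point $x$ of $Q$, and put $t=\bar u^c(x)$. Given $x'\in Q$ and $t_j\le u_j(x')+c_j$, let $c'_j=c_j-(t_j-t)$. Then $\bar u^{c'}(x')\ge t$, and so
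$$
V(c')-V(c)\ge\varphi(x)-\varphi(x').
$$
Expanding both sides gives (3) with $p=D\varphi(x)$. Hence $F(x,\bar u^c(x),D\varphi(x))\le0$.

Now let $\varphi$ be any quadratic polynomial such that $\bar u^c-\varphi$ has a strict local maximum at $x^0$. Choose a rational ball with $x^0$ in its interior on which $x^0$ is the only maximizer, and choose rational quadratics $\varphi^i\to\varphi$. The corresponding maximizers satisfy $x^i\to x^0$ and $\bar u^c(x^i)\to\bar u^c(x^0)$. The inequality passes to the limit, and (N1) shows that $\bar u^c$ is a subsolution. The converse is part (a).

**(d)(i):** Define $V(\xi,c)$ as in (c), on the open set of parameters for which $Q$ lies in the common domain. It is locally Lipschitz. Outside a null set, each of these functions is differentiable wherever it is defined.

Fix such a parameter and relabel it $(0,0)$. Put $p_j=-D_{\xi_j}V$ and $\sigma_j=\partial V/\partial c_j$ there. As before, the $\sigma_j$ are convex weights. Let $x$ be an interior maximizer and let $t=\bar u(x)$.

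For $(x',t')$ near $(x,t)$ with $t'\le u_j(x')$, take $\xi_j=x-x'$, $c_j=t-t'$ and all other parameters zero. The perturbed envelope is at least $t$ at $x$, so $V(\xi,c)\ge V(0,0)$. Expanding gives $(p_j,\sigma_j)\in N_{u_j}(x,t)$.

Taking instead all $\xi_j=\zeta$ and $c=0$ gives $V(\xi,0)\ge t-\varphi(x+\zeta)$, with equality at $\zeta=0$. Hence $\sum p_j=D\varphi(x)$. So (E′) yields $F(x,t,D\varphi(x))\le0$, and we finish as in (c).

**(d)(ii):** Let $O$ range over a countable base of $\mathbb R^n\times\mathbb R^n$. Let $P_O$ be the set of parameters for which the graph of the Fréchet superdifferential of the envelope meets $O$. This set is open, because strict local maxima against $C^1$ test functions persist under small uniform perturbations. The union of the boundaries of the sets $P_O$ is therefore meagre. Fix a parameter outside it, again labelled $(0,0)$.

Let $p=\sum\lambda_jp_j$ be as in (E) at $x$. For $j\in I(x)$ choose $x_j^i\to x$ and $p_j^i\in D^+u_j(x_j^i)$ with $p_j^i\to p_j$, and put
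$$
\xi_j^i=x-x_j^i,\qquad c_j^i=u_j(x)-u_j(x_j^i).
$$
Leave the other functions unchanged. All values at $x$ are preserved, so $\sum\lambda_jp_j^i$ is a supergradient of the perturbed envelope at $x$.

Thus, for every $O$ containing $(x,p)$, the parameter $(0,0)$ lies in the closure of $P_O$, and hence in $P_O$. It follows that $p\in\partial^L\bar u(x)$. If $\bar u$ is a subsolution, continuity gives $F(x,\bar u(x),p)\le0$. ∎

The next result shows that neither half of (S2) can be omitted, and that "almost every" in (c) cannot be improved when $m=2$.

**Proposition 2.3.**

**(a):** *Sufficiency in Prop. 2.2(b) can fail, even for Lipschitz solutions, if $l$ is allowed to depend on $a$. It can also fail with $l\equiv1$, if the $e$-component of $f$ is allowed to depend on $a$.*

**(b):** *For every null set $Z_0\subset\mathbb R$ there are Lipschitz solutions $u_1,u_2$ of $\max\{0,1-|u'|\}=0$ on $\mathbb R$ such that $\{u_j+c_j\}$ satisfies (J) whenever $c_2-c_1\in Z_0$, although no $\bar u^c$ is a subsolution.*

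We use the following version of a classical construction (compare [17]). It is proved in the appendix.

**Lemma 2.4.** *For every null set $Z_1\subset\mathbb R$ there is a 1-Lipschitz function $g$ with $D^+g(x)=\emptyset$ for all $x\in Z_1$.*

**Proof of Prop. 2.3.** (a): Take $u_1=\max\{z_1,2z_1\}$ and $u_2=\min\{z_2,2z_2\}$ on $\mathbb R^2$, and let
$$
F(q)=\max\big\{0,\ \min\{q_1,\ q_1+2q_2-2,\ 2-2q_1-q_2\}\big\}.
$$
This has the form (1), with two values of $b$ and three of $a$.

The convex combinations tested in (E′) lie on the line $q_1+2q_2=2$ at positive levels, on $2q_1+q_2=2$ at negative levels, and on $q_1=0$ at level zero. So (E′) holds. The supergradients of each $u_j$ lie on the same lines and $F\ge0$, so both functions are solutions.

If $\bar u(z)=t\ge0$, then $z_1\ge t/2$ and $z_2\ge t$. If $\bar u(z)=t<0$, then $z_1\ge t$ and $z_2\ge t/2$. In both cases $\bar u(z)\le z_1/3+z_2$. Hence $(1/3,1)\in D^+\bar u(0)$, whereas $F(1/3,1)=1/3$.

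For the second assertion use the functions $e+u_j(z_j)$ and the Hamiltonian
$$
\max\big\{0,\ \min\{q_1,\ q_1+2q_2-2\pi,\ 2\pi-2q_1-q_2\}\big\}+\pi-1 .
$$
It has the form (1) with $l\equiv1$. Every vector tested has $\pi=1$, so the same calculation applies.

(b): Take $g$ from Lemma 2.4 with $Z_1=Z_0/4$, and put $u_1=g+2x$ and $u_2=g-2x$. Their supergradients have modulus at least 1, so they are solutions. The only tie occurs at $x=(c_2-c_1)/4$. There $\bar u^c$ has a maximum, so it is not a subsolution. If $c_2-c_1\in Z_0$, all the sets (4) are empty at the tie, and (J) holds. ∎

## 3 Applications to Pursuit Evasion Games

We first determine when a game of several pursuers against one evader, written in relative coordinates, reduces to its one-on-one games. Helly's theorem enters the answer. Zhao and Ji [18] apply that theorem to dominance regions, to bound the size of winning coalitions in reach-avoid games with simple motions. Here it is applied in the evader's control space, and the dynamics may be nonlinear.

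### 3.1 A Game in Relative Coordinates

Let $z_j\in\mathbb R^k$ be the state of pursuer $j$ relative to the evader, with
$$
\dot z_j=g_j(z_j,b_j)+G_j(z_j)\,a,\qquad a\in A,\quad b_j\in B_j,\quad j=1,\dots,m .
$$
We assume that $A\subset\mathbb R^d$ is compact and convex and that the $B_j$ are compact. The $g_j$ are continuous, and Lipschitz in $z_j$ uniformly in $b_j$. The matrix functions $G_j$ are Lipschitz.

Pursuer $j$ captures the evader when $z_j$ leaves a given closed set $K_j$, so the capture sets are open. The payoff is
$$
\tau=\inf\{s\ge0\mid z_j(s)\notin K_j\text{ for some }j\}.
$$
Let $u(z)$ be the value, and let $\theta_j(z_j)$ be the value against pursuer $j$ alone. These take values in $[0,\infty]$, and $u\le\min_j\theta_j$.

**Proposition 3.1.** *The identity $u(z)=\min_j\theta_j(z_j)$ holds for all $z$ if and only if the following is true. For every real $t$, all $z_j$ with $\theta_j(z_j)\ge t$ and all $(p_j,\sigma_j)\in N_{\theta_j}(z_j,t)$, there is a single $a\in A$ such that*
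$$
\gamma_j(a):=\sigma_j+\min_{b\in B_j}p_j\cdot g_j(z_j,b)+p_j\cdot G_j(z_j)a\ \ge\ 0,\qquad j=1,\dots,m. \tag{11}
$$

**Proposition 3.2.** *Suppose that the pursuers are identical, with common data $g,G,B,K$ and one-on-one value $\theta$. The following are equivalent.*

*(i) The game with $d+1$ pursuers decomposes.*

*(ii) The game with $m$ pursuers decomposes for every $m$.*

*(iii) For each $T>0$ there is one open loop evader control that keeps $z$ in $K$ on $[0,T]$, for every initial state with $\theta(z)\ge T$ and every control of the pursuer.*

**Comment.** In the multiple pursuer example of [10, §3.2], decomposition is derived from an open loop control that is optimal against every pursuer. Proposition 3.2 shows that, in the present class and with at least $d+1$ identical pursuers, decomposition requires an open loop control of this kind. The control may depend on the value, but on nothing else about the pursuers.

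**Proof of Prop. 3.1.** We use a theorem of Cardaliaguet [3]; see also [4]. Let $\dot y=f(y,a,b)$, where $f$ is continuous, uniformly Lipschitz in $y$ and affine in $a$, the set $A$ is compact and convex, and $B$ is compact. Call a closed set *discriminating* if
$$
\max_b\min_a\ \nu\cdot f(y,a,b)\le0
$$
for each of its points $y$ and each outward proximal normal $\nu$ at $y$. Given a closed set $C$, consider the initial states from which some non-anticipative strategy of the $a$-player keeps $y$ in $C$ for all time. The theorem says that these states form the largest closed discriminating subset of $C$.

Fix $T>0$, adjoin the equation $\dot t=-1$, and take
$$
C=\{(z,t)\mid t\le0\}\ \cup\ \{(z,t)\mid t\le T,\ z_j\in K_j\text{ for all }j\}.
$$
The resulting set of initial states contains $(z,t)$ if $t<\min\{u(z),T\}$, and excludes it if $t>\min\{u(z),T\}$. Being closed, it is the hypograph of $\min\{u,T\}$. In particular, if $u(z)\ge T$, then some strategy guarantees $\tau\ge T$.

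Let $F$ be given by (1) with $\rho=0$ and $l\equiv1$. By (N1) and (N2), a real upper semicontinuous function has a discriminating hypograph exactly when it is a subsolution on the whole space. So $\min\{u,T\}$ is the largest subsolution whose hypograph lies in $C$. The same argument for one pursuer shows that $u_j(z):=\min\{\theta_j(z_j),T\}$ is an upper semicontinuous subsolution.

The envelope $\min_ju_j$ is at least $\min\{u,T\}$, and its hypograph lies in $C$. Hence the game decomposes if and only if this envelope is a subsolution for every $T$.

Prop. 2.2(b) applies, with $e$ absent. The cones $N_{u_j}$ correspond to the cones $N_{\theta_j}$ at levels $t<T$, and the single level $T$ may be ignored. Also
$$
\hat F\Big(z,t,(p_1,\dots,p_m),\sum_j\sigma_j\Big)=-\max_{a\in A}\sum_j\gamma_j(a).
$$
Thus decomposition is equivalent to $\max_a\sum_j\gamma_j(a)\ge0$ for all the data in the statement.

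Each pair $(p_j,\sigma_j)$ may be scaled separately. The condition therefore says that $\max_a\sum_j\lambda_j\gamma_j(a)\ge0$ for all convex weights. The $\gamma_j$ are affine and $A$ is compact and convex, so by the minimax theorem this is equivalent to (11). ∎

**Proof of Prop. 3.2.** (i) ⇒ (ii): Fix $t$. Each $z$ with $\theta(z)\ge t$ and each $(p,\sigma)\in N_\theta(z,t)$ determine a convex set $\{a\in A\mid\gamma(a)\ge0\}$ in $\mathbb R^d$. By Prop. 3.1, any $d+1$ of these sets meet. By Helly's theorem, any finite number of them meet. Prop. 3.1 now gives (ii).

(ii) ⇒ (iii): The $A$-valued controls form a weakly compact subset of $L^2(0,T;\mathbb R^d)$. For each pair $(z,b(\cdot))$ with $\theta(z)\ge T$, consider the controls that keep the trajectory in $K$ on $[0,T]$. This set is weakly closed, since the dynamics are affine in $a$ and $K$ is closed.

Any finite collection of such pairs specifies initial states and controls for a team of pursuers. By (ii), the evader has a strategy guaranteeing $\tau\ge T$ against this team. Its reply to the specified controls belongs to all the corresponding sets. By compactness, the whole family of sets has a common element.

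(iii) ⇒ (i): The control in (iii) guarantees $\tau\ge T$ for each finite $T$ with $0<T\le\min_j\theta(z_j)$. ∎

### 3.2 A Game That Decomposes for $d$ Pursuers but Not for $d+1$

Let $n_0,\dots,n_d$ be unit vectors in $\mathbb R^d$ with $n_i\cdot n_{i'}=-1/d$ for $i\ne i'$, so that $\sum_i n_i=0$. Take $\dot z_j=a+b_j$ and
$$
K=\{z\mid n_i\cdot z\ge-1\ \ \forall i\},\qquad A=\{a\mid n_i\cdot a\le1/d\ \ \forall i\},
$$
$$
B=\{-(1+1/d)\,n_i\mid i=0,\dots,d\}.
$$

**Proposition 3.3.** *This game decomposes for $m\le d$, but not for $m=d+1$.*

**Proof.** A pursuer using the control indexed by $i$ forces $n_i\cdot\dot z\le-1$. So $\theta(z)\le1+\min_in_i\cdot z$ on $K$.

If $m\le d$, then at each instant some index is used by no pursuer. Let $i'$ be the least such index, and let the evader play $a=-n_{i'}\in A$. For $i\ne i'$ we get $n_i\cdot\dot z_j\ge1/d-(1+1/d)=-1$. Also $n_{i'}\cdot\dot z_j\ge-1$, because $n_{i'}\cdot b_j>0$. Hence $u(z)\ge1+\min_{i,j}n_i\cdot z_j$ on $K^m$. This proves decomposition, and the case $m=1$ gives $\theta(0)=1$.

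Now let $d+1$ pursuers, labelled $0,\dots,d$, start at the origin, and let pursuer $i$ use the control indexed by $i$. Whatever the evader does,
$$
\sum_in_i\cdot\dot z_i=-(d+1)(1+1/d).
$$
Therefore $u(0)\le d/(d+1)<\theta(0)$. ∎

### 3.3 A Game That Violates (E) for All Exit Costs

Two evaders at positions $y_1,y_2$ on a line share a speed budget, $|\dot y_1|+|\dot y_2|\le\alpha$. There are $m\ge2$ pursuers at positions $x_j$, each with maximal speed $\beta>\alpha>0$. The game ends when one pursuer has overtaken both evaders, so $\mathcal T_j=\{x_j\ge\max\{y_1,y_2\}\}$. With $\pi$ dual to $y$ and $q$ dual to $x$, the Hamiltonian is
$$
F(\pi,q)=\beta\sum_j|q_j|-\alpha\max\{|\pi_1|,|\pi_2|\}-1 .
$$
Put $u_j=(\max\{y_1,y_2\}-x_j)/(\beta-\alpha)$.

**Proposition 3.4.** *Each $u_j$ is a Lipschitz viscosity solution outside $\mathcal T_j$. For every $c$, the envelope $\bar u^c$ is a viscosity solution on $\Omega$, but $\{u_j+c_j\}$ violates (E).*

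**Proof.** Where $y_1\ne y_2$, every convex combination of the $u_j$ is locally affine and satisfies $F=0$. Where $y_1=y_2$, its Fréchet superdifferential is empty. At these points each subgradient of $u_j$ satisfies $\max_i|\pi_i|\le|q_j|=1/(\beta-\alpha)$, so $F\ge0$.

Thus the $u_j$ are solutions and, by (4), condition (J) holds for every $c$. Prop. 2.2(c) shows that $\bar u^c$ is a solution for almost every $c$. Stability under uniform limits extends this to all $c$.

Given $c$, choose a point of $\Omega$ with $y_1=y_2$ at which all the $u_j+c_j$ are equal. Average the limiting gradient of $u_1$ from $\{y_1>y_2\}$ with that of $u_2$ from $\{y_1<y_2\}$. At this vector
$$
F=\frac{\beta-\alpha/2}{\beta-\alpha}-1>0,
$$
so (E) fails. ∎

## Appendix: Proof of Lemma 2.4

Choose an open set $O_1\supset Z_1$ of finite measure. Given $O_k$, choose an open set $O_{k+1}$ with $Z_1\subset O_{k+1}\subset O_k$ such that, for each component $S=(\alpha,\beta)$ of $O_k$,
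$$
\int_{O_{k+1}\cap S}\frac{dy}{\operatorname{dist}(y,\partial S)}\le\frac14 .
$$
This is possible by outer regularity, since $Z_1$ is null. For each $x\in S$, the set $O_{k+1}$ then occupies at most a quarter of $(\alpha,x)$ and at most a quarter of $(x,\beta)$. In particular, the measure of $O_k$ tends to zero.

Let $g$ be an indefinite integral of the function equal to $(-1)^k$ on $O_k\setminus O_{k+1}$ and to zero elsewhere. Take $x\in Z_1$, and let $(\alpha_k,\beta_k)$ be the component of $O_k$ containing it. Then
$$
\frac{g(\beta_k)-g(x)}{\beta_k-x}\ge\frac12\quad(k\text{ even}),\qquad
\frac{g(x)-g(\alpha_k)}{x-\alpha_k}\le-\frac12\quad(k\text{ odd}).
$$
Since $\alpha_k,\beta_k\to x$, any $p\in D^+g(x)$ would satisfy both $p\ge1/2$ and $p\le-1/2$. ∎
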